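# Checkerboard corrections: confidence intervals of optimal order for aggregated quantiles when the marginals are almost known

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the marginal laws can add to $n$ joint observations of $d$ risks when a quantile of an aggregated variable is estimated. The marginals are known up to an error $\eta$ in Kolmogorov distance. We construct a confidence interval that is valid for every copula and every aggregation function. If $\eta\ge\sqrt{\log(nd)}/n$, its expected length, measured in quantile levels, is within a constant factor of that of any valid interval, even one designed for the true copula. This holds for levels in $[1/n,1-1/n]$, at every law with a continuously distributed aggregate and marginal errors at most $\eta/2$. The constant depends only on the confidence level. No interval has this property in general when $n\eta\to0$.

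With exact marginals, we find the optimal length in three factor models, for large $n,d$ with $\log d\le\sqrt n$. It has order $(n\log\min(n,d))^{-1/2}$ in the Pareto-Clayton model. In another model it is $n^{-2/3}$, up to a logarithm, when $d\ge n$. In these models, no valid interval based on ranks improves on $n^{-1/2}$.

*Key words and phrases.* risk aggregation, known marginals, checkerboard copula, quantile estimation, adaptive confidence intervals.

## 1. Introduction

Let $\mathbf X=(X_1,\dots,X_d)$, $d\ge2$, be a vector of risks with law $P$, and let $S=\Psi(\mathbf X)$, where $\Psi:\mathbb R^d\to\mathbb R$ is a known Borel function such as the sum. The quantity of interest is the Value at Risk
$$q=q(P)=\inf\{x:\ P(S\le x)\ge p\},\qquad 0<p<1.$$
There are two sources of information. One is a sample of $n$ independent copies of $\mathbf X$. The other consists of distribution functions $F_1,\dots,F_d$ that describe the marginals much more precisely than this sample could. The dimension may be comparable to $n$, or far larger.

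The marginals alone only give bounds on $q$ ([9]). Cuberos, Masiello and Maume-Deschamps [7] combine the two sources by inserting the $F_j$ into an empirical checkerboard or checkmin copula with $m$ cells per axis. They state the rate $n^{-1/2}+m^{-1}$ in fixed dimension under a regularity condition, and report good numerical results up to $d=100$. Behind their work lies a more basic question. For a given portfolio, how much accuracy can the marginals bring, and can it be obtained without a model for the copula?

For rank methods in fixed dimension, root-$n$ rates are proved in [16] and weak convergence of checkerboard copulas in [6]. Joint and marginal samples are combined by optimal transport in [14]. Bickel, Ritov and Wellner [4] obtain asymptotically efficient estimators for two known marginals under a regularity condition. With many auxiliary variables, lasso corrections have been analysed for means ([15, 19]). A benefit from high dimension under known marginals was observed numerically for parametric Archimedean copulas in [13]. Closest to our bound is the work of Armstrong and Kolesár [2], who balance variance against a norm penalty for a fixed number of approximate moment conditions as $n\to\infty$. To our knowledge, no earlier result gives optimality at each law, in finite samples and in arbitrary dimension.

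Suppose that each marginal is within $\eta$ of $F_j$. Our answer is expressed through
$$w_n(\eta)=\frac1n+\inf_g\Big\{\frac{\operatorname{sd}_P\big(\mathbf 1\{S\le q\}-g(\mathbf X)\big)}{\sqrt n}+\eta\|g\|\Big\},\tag{1.1}$$
where $g(x)=\sum_jg_j(x_j)$ and $\|g\|$ is the sum of the total variations of the $g_j$. Lengths are measured in quantile levels, at laws under which $S$ has no atoms.

- One interval, computed by convex optimisation, is valid for all copulas and has expected length $O(w_n(\eta))$ when $\eta\ge\sqrt{\log(nd)}/n$ (Theorem 2.3). Every valid interval has expected length at least $w_n(\eta)/100$, at every $P$ with marginal errors at most $\eta/2$, if $1/n\le p\le1-1/n$ (Theorem 3.2). No smoothness, sparsity or weak dependence is assumed.
- The condition on $\eta$ is sharp up to the logarithm. If $n\eta\to0$, every valid interval loses an unbounded factor at some law (Theorem 3.3).
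- In high-dimensional factor models, the marginals improve the *rate*. We compute it for exact marginals in three models and show that rank methods cannot attain it (Theorem 4.2).

Several tools are borrowed. Correcting a quantile by a control variate is classical ([12]), and learning the correction on separate data is as in [1]. Proposition 2.2 uses the stability argument for smooth losses of [18]. Comparing intervals at each law follows [5], the duality argument is in the spirit of [8], and Section 4 uses deconvolution kernels ([10]). The main observation is that the penalty needed to *learn* $g$ is no larger than the penalty that any valid interval must pay for a marginal error of order $\sqrt{\log(nd)}/n$.

Section 2 constructs the interval. Section 3 treats its optimality, and Section 4 the factor models. Section 5 concludes.

## 2. Checkerboard corrections

Fix continuous distribution functions $F_1,\dots,F_d$, a tolerance $\eta\ge0$ and $\beta\in(0,1/4]$. Let $\mathcal F_\eta$ be the set of all laws $Q$ on $\mathbb R^d$ such that $|Q(X_j\le y)-F_j(y)|\le\eta$ for all $j$ and $y$.

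**Definition 1.** An interval $I$ computed from the sample is *valid* if $Q^n(q(Q)\in I)\ge1-\beta$ for all $Q\in\mathcal F_\eta$. Let $H$ be the distribution function of $S$ under $P$. The *expected length* of $I$ at $P$ is
$$L_P(I)=\mathbb E_{P^n}\int_IdH .$$

Whenever $L_P$ or $H$ appears below, $H$ is assumed continuous. Validity is required without this assumption. We write $f=\mathbf 1\{S\le q\}$. In Sections 2 and 3, $c$ and $C$ are absolute positive constants, and $c_\beta,C_\beta$ depend only on $\beta$.

2.1. **Additive corrections.** Let $\mathcal G$ be the space of functions
$$g(x)=\sum_{j=1}^d\int\big(\mathbf 1\{x_j\le y\}-F_j(y)\big)\,\mu_j(dy),\qquad\|g\|=\sum_{j=1}^d|\mu_j|(\mathbb R),$$
where the $\mu_j$ are finite signed measures. The infimum in (1.1) is over $\mathcal G$. Note that $\operatorname{osc}g:=\sup g-\inf g\le\|g\|$, and that $|\mathbb E_Qg|\le\eta\|g\|$ for $Q\in\mathcal F_\eta$.

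Fix $g\in\mathcal G$ and a pilot value $x_0\in\mathbb R$. Take $k\ge2$ observations $\mathbf X^i$, and let $H_k$ be the empirical distribution function of the $S_i=\Psi(\mathbf X^i)$. Put $\kappa=\log(4/\beta)/(k-1)$ and
$$\hat p=p+\frac1k\sum_ig(\mathbf X^i),\qquad v^2=\frac1k\sum_i\big(\mathbf 1\{S_i\le x_0\}-p-g(\mathbf X^i)\big)^2,$$
$$r=2\eta\|g\|+\sqrt{8\kappa}\,\big(v+|\hat p-H_k(x_0)|^{1/2}\big)+7\kappa(1+\operatorname{osc}g).$$

**Definition 2.** The *corrected quantile* $\hat q$ is the order statistic of $S_1,\dots,S_k$ of rank $\lceil k\hat p\rceil$, the rank being clipped to $\{1,\dots,k\}$. The *corrected interval* is
$$I(g,x_0)=\{x:\ H_k(x)\ge\hat p-r,\ \ H_k(x-)\le\hat p+r\}.$$

**Proposition 2.1.** *The interval $I(g,x_0)$ is valid. For $P\in\mathcal F_\eta$, put $\rho^2=\mathbb E(\mathbf 1\{S\le x_0\}-p-g)^2$, $\delta=|H(x_0)-p|$ and*
$$u^2=\frac{\rho^2+\delta}k+\eta^2\|g\|^2+\frac{(1+\operatorname{osc}g)^2}{k^2}.$$
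*Then $L_P(I(g,x_0))\le C_\beta u$ and $\mathbb E|H(\hat q)-p|\le Cu$.*

*Proof.* The empirical Bernstein inequality [17, Theorem 4] implies the following. If $Y_1,\dots,Y_k$ are i.i.d. with values in an interval of length $b$, then with probability at least $1-\beta/2$,
$$\mathbb EY-\bar Y\le\sqrt{2\kappa}\,\Big(\frac1k\sum_iY_i^2\Big)^{1/2}+\frac73\kappa b .$$
Under any law in $\mathcal F_\eta$, apply this to $Y=\mathbf 1\{S\le q\}-p-g$. We have $\mathbb EY\ge-\eta\|g\|$ and $-\bar Y=z:=\hat p-H_k(q)$. If $z>0$, we get
$$z\le\eta\|g\|+\sqrt{2\kappa}\,\big(v+|\hat p-H_k(x_0)|^{1/2}+\sqrt z\big)+\tfrac73\kappa(1+\operatorname{osc}g).$$
Since $\sqrt{2\kappa z}\le z/2+\kappa$, this gives $z\le r$. The same argument with $Y=p+g-\mathbf 1\{S<q\}$ gives $H_k(q-)-\hat p\le r$. Validity follows.

For the length, note that
$$\mathbb E(\hat p-H_k(q))^2\le\eta^2\|g\|^2+2(\rho^2+\delta)/k\le2u^2 .$$
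Hence $\mathbb E|\hat p-H_k(x_0)|\le\sqrt2u+\delta$. As $\mathbb Ev^2=\rho^2$ and $1/k\le u$, we obtain $\mathbb Er^2\le C_\beta u^2$. Let
$$D=\sup_x\frac{|H(x)-p|}{|H_k(x)-H_k(q)|+1/k}.$$
If $D>t\ge2$, then for some $i\ge1$ one of the two intervals of length $ti/k$ adjacent to $p$ lies in $[0,1]$ and contains fewer than $i$ of the uniform variables $H(S_1),\dots,H(S_k)$. Chernoff's bound gives $\mathbb P(D>t)\le2\sum_{i\ge1}e^{-ti/8}$, so $\mathbb ED^2\le C$.

Almost surely there are no ties, and then
$$|H(x)-p|\le D\big(r+|\hat p-H_k(q)|+2/k\big)\quad\text{for all }x\in I(g,x_0).$$
The same bound holds for $x=\hat q$ without the term $r$. The Cauchy-Schwarz inequality concludes. □

2.2. **Empirical checkerboard corrections.** We learn $g$ from $k$ other observations, among the additive functions that are constant on the cells of the checkerboard of side $1/k$. Let $\phi(x)$ be the vector with entries
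$$\mathbf 1\{F_j(x_j)\le i/k\}-i/k,\qquad1\le j\le d,\quad1\le i\le k-1 .$$
Then $g_a=\langle a,\phi\rangle$ belongs to $\mathcal G$ and $\|g_a\|=|a|_1$. Put
$$s'=2\log(kd),\qquad s=\frac{s'}{s'-1}\in(1,2],\qquad\Lambda=es'+k^2\eta^2 .$$
Since $(kd)^{1/s'}=\sqrt e$, we have $|\phi(x)|_{s'}\le\sqrt e$ and $|a|_s\le|a|_1\le\sqrt e\,|a|_s$.

**Definition 3.** The *empirical checkerboard correction* at $x_0$ is $\hat g=g_{\hat a}$, where $\hat a$ minimises the strictly convex function
$$\sum_{i=1}^k\big(\mathbf 1\{S_i\le x_0\}-p-g_a(\mathbf X^i)\big)^2+\Lambda|a|_s^2 .$$

Set $\eta_k=\max(\eta,\sqrt{\log(kd)}/k)$.

**Proposition 2.2.** *Let $P\in\mathcal F_\eta$, and let $u$ be the quantity of Proposition 2.1 for $g=\hat g$. Then*
$$\mathbb Eu^2\le C\big(w_k(\eta_k)^2+\delta/k\big).$$

*Proof.* Write $Y=\mathbf 1\{S\le x_0\}-p$ and
$$M=\inf_a\big\{\mathbb E(Y-g_a)^2+\Lambda|a|_1^2/k\big\}.$$
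Comparing the criterion at $\hat a$ with its value at a fixed $a$ gives $\Lambda\,\mathbb E\|\hat g\|^2\le ekM$.

To bound $\rho$, add one independent observation. Let $b$ minimise the criterion on all $k+1$ observations, with residuals $r_i$. Let $b^i$ minimise the criterion $J_i$ in which observation $i$ is omitted. Then $\nabla J_i(b^i)=0$ and $\nabla J_i(b)=2r_i\phi(\mathbf X^i)$.

For $1<s\le2$, the function $N=|\cdot|_s^2$ is strongly convex ([3]):
$$\langle\nabla N(a)-\nabla N(a'),a-a'\rangle\ge2(s-1)|a-a'|_s^2 .$$
Since $\Lambda(s-1)\ge e$, it follows that
$$\langle\phi(\mathbf X^i),b-b^i\rangle^2\le e|b-b^i|_s^2\le r_i\langle\phi(\mathbf X^i),b-b^i\rangle .$$
The residual of $b^i$ at observation $i$ is therefore at most $2|r_i|$ in absolute value. By symmetry,
$$\mathbb E\rho^2\le\frac4{k+1}\,\mathbb E\sum_ir_i^2\le4M .$$
As $\eta^2+k^{-2}\le\Lambda/k^2$, the two bounds give $\mathbb Eu^2\le C\big((M+\delta)/k+k^{-2}\big)$.

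It remains to bound $M$. Given $g\in\mathcal G$, replace each integrand $\mathbf 1\{x_j\le y\}-F_j(y)$ by the entry of $\phi$ with $i=\lfloor kF_j(y)\rfloor$, or by zero if $i\in\{0,k\}$. This produces some $g_a$ with $|a|_1\le\|g\|$. Each integrand changes by at most
$$1/k+\mathbf 1\{i/k\le F_j(x_j)\le(i+1)/k\},$$
and this event has probability at most $1/k+2\eta$. By Minkowski's inequality,
$$\|Y-g_a\|_{L^2(P)}\le\sqrt\delta+\operatorname{sd}(f-g)+\|g\|\big(\eta+1/k+\sqrt{1/k+2\eta}\big).$$
Thus $M/k\le C\big(\delta/k+\operatorname{Var}(f-g)/k+\eta_k^2\|g\|^2\big)$. Take the infimum over $g$. □

2.3. **Estimation procedure.** For $n<6$, set $\hat q_n=S_1$. For $n\ge6$, form three disjoint blocks of $k=\lfloor n/3\rfloor$ observations.

(1) Compute $x_0=\hat q_k$ recursively from the first block.

(2) Compute the empirical checkerboard correction $\hat g$ at $x_0$ from the second block.

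(3) From the third block, compute the corrected quantile $\hat q_n$ and the interval $\hat I_n=I(\hat g,x_0)$.

**Theorem 2.3.** *For all $n\ge6$, $d\ge2$, $\eta\ge0$, $p\in(0,1)$ and $\Psi$, the interval $\hat I_n$ is valid. For every $P\in\mathcal F_\eta$ with continuous $H$,*
$$L_P(\hat I_n)\le C_\beta\,w_n(\eta_n),\qquad\mathbb E|H(\hat q_n)-p|\le C\,w_n(\eta_n),$$
*where $\eta_n=\max(\eta,\sqrt{\log(nd)}/n)$.*

*Proof.* Validity follows from Proposition 2.1, conditionally on the first two blocks.

Let $e_n=\mathbb E|H(\hat q_n)-p|$ and $\bar w_n=w_n(\eta_n)$. Since $n\le4k$, we have $\bar w_k\le4\bar w_n$. Propositions 2.1 and 2.2 give
$$e_n\le C\big(\bar w_n+\sqrt{e_k/n}\big),\qquad L_P(\hat I_n)\le C_\beta\big(\bar w_n+\sqrt{e_k/n}\big).$$
Choose $C'\ge5$ with $C(1+2\sqrt{C'})\le C'$. For $n<6$ we have $e_n\le1\le C'\bar w_n$. If $e_k\le C'\bar w_k$, then $\sqrt{e_k/n}\le2\sqrt{C'}\,\bar w_n$, because $1/n\le\bar w_n$. Both bounds follow by induction. □

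*Remark.* The choice $g=0$ gives $w_n\le1/n+\sqrt{p(1-p)/n}$. So the procedure always achieves the order of the usual interval based on order statistics, whatever the dimension.

## 3. Optimal use of the marginal information

3.1. **A lower bound at every law.** We first record the effect of a small perturbation of $P$.

**Lemma 3.1.** *Let $h=h(\mathbf X)$ satisfy*
$$|h|\le\tfrac12,\qquad\mathbb Eh^2\le\frac1{16n},\qquad0\le\mathbb Eh\le\frac1{16n}.$$
*Let $Q=(1-h)P+\nu$, where $\nu$ is a nonnegative measure of mass $\mathbb Eh$. Then*
$$d_{TV}(P^n,Q^n)\le\tfrac15,\qquad|H(q(Q))-p|\ge\tfrac23\big(|\mathbb Ehf|-\mathbb Eh\big).$$
*If $P,Q\in\mathcal F_\eta$, every valid interval satisfies $L_P(I)\ge\frac15(|\mathbb Ehf|-\mathbb Eh)$.*

*Proof.* The law $P'=(1-h)P/(1-\mathbb Eh)$ satisfies $\chi^2(P',P)\le16/(225n)$ and $d_{TV}(P',Q)\le\mathbb Eh$. Hence
$$d_{TV}(P^n,Q^n)\le\tfrac12\big(e^{16/225}-1\big)^{1/2}+\tfrac1{16}<\tfrac15 .$$
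Let $q'=q(Q)$ and $f'=\mathbf 1\{S\le q'\}$. From $Q(S<q')\le p\le Q(S\le q')$ we get $|H(q')-p-\mathbb Ehf'|\le\mathbb Eh$. Also $|\mathbb Eh(f-f')|\le\frac12|H(q')-p|$. This proves the second claim.

Under $P^n$, a valid interval contains both $q$ and $q'$ with probability at least $1-2\beta-\frac15\ge\frac3{10}$. The last claim follows. □

**Theorem 3.2.** *Let $n\ge6$, $\eta\ge1/n$ and $1/n\le p\le1-1/n$. For every $P\in\mathcal F_{\eta/2}$ with continuous $H$ and every valid interval $I$,*
$$L_P(I)\ge w_n(\eta)/100 .$$
*Consequently, if $\eta\ge\sqrt{\log(nd)}/n$, then simultaneously for all such $P$,*
$$L_P(\hat I_n)\le C_\beta\inf_{I\ \mathrm{valid}}L_P(I).\tag{3.1}$$
*For every $\eta\ge1/n$, (3.1) holds with $C_\beta\sqrt{\log(nd)}$ in place of $C_\beta$.*

*Proof.* The set
$$\mathcal H=\{h:\ |h|\le1,\ \mathbb Eh=0,\ \mathbb Eh^2\le1/n\}$$
is convex and weakly compact in $L^2(P)$. Consider
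$$\Phi(h,g)=\mathbb Eh(f-g)+2\eta\|g\|,\qquad h\in\mathcal H,\ g\in\mathcal G.$$
Given $g$, put $\sigma=\operatorname{sd}(f-g)$ and $b=1+\|g\|$. The function
$$h=\frac{f-g-\mathbb E(f-g)}{\sqrt n\,\sigma+b}$$
belongs to $\mathcal H$, and
$$\mathbb Eh(f-g)=\frac{\sigma^2}{\sqrt n\,\sigma+b}\ge\frac\sigma{\sqrt n}-\frac bn .$$
Since $\eta\ge1/n$, it follows that $\inf_g\max_h\Phi\ge w_n(\eta)-2/n$.

The function $\Phi$ is affine and weakly continuous in $h$, and convex in $g$. By the minimax theorem [11], a single $h_1\in\mathcal H$ satisfies $\Phi(h_1,g)\ge w_n(\eta)-2/n$ for all $g$. Taking $g=0$ gives $\mathbb Eh_1f\ge w_n(\eta)-2/n$. Taking $g=t(\mathbf 1\{x_j\le y\}-F_j(y))$ and letting $t\to\pm\infty$ gives
$$|\mathbb Eh_1\mathbf 1\{X_j\le y\}|\le2\eta\quad\text{for all }j,y.\tag{3.2}$$

The function $h_0=(f-p)/(2np(1-p))$ also belongs to $\mathcal H$. Its positive part has mean $1/(2n)$, so it satisfies (3.2), and $\mathbb Eh_0f=1/(2n)$. One of $h_0,h_1$, say $h$, therefore has $\mathbb Ehf\ge w_n(\eta)/5$.

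By (3.2), $Q=(1-h/4)P$ belongs to $\mathcal F_\eta$. Lemma 3.1, applied to $h/4$, gives the lower bound. The other claims follow from Theorem 2.3 and $w_n(\eta_n)\le(\eta_n/\eta)w_n(\eta)$. □

*Remark (additional information).* Suppose that the probabilities of $B$ further events are known within $\eta$. These may be cells of a sub-vector or tail orthants, as in [7, Section 3]. Add these constraints to $\mathcal F_\eta$, and add the centred indicators to $\mathcal G$ and to $\phi$, counting their absolute coefficients in $\|g\|$. The proofs of Theorems 2.3 and 3.2 are unchanged, with $\log(nd+B)$ in place of $\log(nd)$. The resulting decrease of (1.1) measures the value of that information up to constants, a question raised in [7, Section 5].

3.2. **Marginals known more precisely than $1/n$.** Below this precision, the marginals can carry information that is useful only to someone who already knows the copula.

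**Theorem 3.3.** *Let $n\ge256$, $0\le\eta\le1/n$, $d=n+2$, $p=1/2$ and $\Psi(x)=x_1+x_2$, and let all $F_j$ be uniform on $[0,1]$. For every valid interval $I$, there are $P\in\mathcal F_0$ and a valid interval $I'$ such that*
$$L_P(I)\ge c_\beta\min\Big(n,\frac1{n\eta}\Big)^{1/4}L_P(I').$$

*Proof.* Let $m=\lfloor\min(n,1/(n\eta))\rfloor$ and $\varepsilon=m^{1/4}/\sqrt n\le1/4$. Divide $(0,1]$ into $m$ equal cells. Given signs $\theta_{jl}$, $j\le n$, $l\le m$, let $\theta_j$ be the left-continuous function equal to $\theta_{jl}$ on the left half of cell $l$ and to $-\theta_{jl}$ on its right half. Extend it to $\mathbb R$ without further jumps.

Put $V=\operatorname{sign}(1-x_1-x_2)$ and $\psi=V-2(1-x_1-x_2)$. Under the uniform law on the square, $|\psi|\le1$, $\psi$ has mean zero given either coordinate, and $\mathbb E\psi V=1/3$.

For $0\le\tau\le1/6$, define $P_{\tau,\theta}$ as follows. The pair $(X_1,X_2)$ has density $1+3\tau\psi$, so that $\mathbb EV=\tau$. Given this pair, the $X_{2+j}$ are independent, with densities $1+\varepsilon(V-\tau)\theta_j$ on $(0,1]$. All marginals are uniform, and the law of $S$ does not depend on $\theta$.

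*A short interval when $\theta$ is known.* Under $P_{0,\theta}$ we have $q=1$ and $f-p=V/2$. Let
$$g(x)=\frac1{2\varepsilon n}\sum_{j=1}^n\theta_j(x_{2+j}).$$
Then $\mathbb E[g\mid V]=V/2$, and
$$\mathbb E(f-p-g)^2\le\frac1{4\varepsilon^2n},\qquad\operatorname{osc}g\le\frac1\varepsilon,\qquad\|g\|\le\frac{2m}\varepsilon .$$
Apply Proposition 2.1 with $k=n$. Since $\eta m\le1/n$, the valid interval $I'=I(g,1)$ has expected length at most $C_\beta/(\varepsilon n)=C_\beta m^{-1/4}n^{-1/2}$.

*No short interval when $\theta$ is unknown.* Let $\bar P_\tau$ be the average of $P_{\tau,\theta}^n$ over independent uniform signs. We claim that
$$\mathrm{KL}(\bar P_\tau,\bar P_0)\le Cn\tau^2.\tag{3.3}$$
The first two coordinates of the sample contribute at most $9n\tau^2$. The cells occupied by the other entries are uniform and independent of these coordinates and of $\theta$, whatever $\tau$. Condition on all these variables.

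What remains are the signs $e_i$ that indicate the half of the cell. They form independent blocks indexed by $(j,l)$. Let $J$ be the set of observations in one block. With respect to uniform signs, this block has density
$$\pi_a(e)=\frac12\prod_{i\in J}(1+a_ie_i)+\frac12\prod_{i\in J}(1-a_ie_i)=\sum_{\substack{A\subset J\\|A|\text{ even}}}\ \prod_{i\in A}a_ie_i ,$$
where $a_i=\varepsilon(V_i-\tau)$. Let $b_i=\varepsilon V_i$.

If $|J|\varepsilon^2\le1$, the arithmetic-geometric mean inequality gives $\pi_b\ge(1-\varepsilon^2)^{|J|/2}\ge1/2$. Bounding KL by $\chi^2$ and using Parseval's identity,
$$\mathrm{KL}(\pi_a,\pi_b)\le2\sum_{r\ge2}\frac{|a^{\otimes r}-b^{\otimes r}|_2^2}{r!}\le2|a-b|_2^2\sum_{r\ge2}\frac{r^2(4|J|\varepsilon^2)^{r-1}}{r!}\le C|J|^2\varepsilon^4\tau^2 .$$
If $|J|\varepsilon^2>1$, convexity gives $\mathrm{KL}(\pi_a,\pi_b)\le2|J|\varepsilon^2\tau^2$, so the same bound holds. There are $nm$ blocks, $\mathbb E|J|^2\le2n^2/m^2$, and $\varepsilon^4=m/n^2$. Summing proves (3.3).

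Take $\tau=c/\sqrt n$ with $c$ small. Pinsker's inequality gives $d_{TV}(\bar P_\tau,\bar P_0)\le1/5$. By Lemma 3.1 with $h=-3\tau\psi$, the two medians differ by at least $\tau/3$ on the scale of $H$. Under $\bar P_0$, the interval $I$ contains both with probability at least $3/10$. Hence $L_P(I)\ge\tau/10$ for some $P=P_{0,\theta}$. □

## 4. Application to factor models

4.1. **Faster than root-$n$.** In a large portfolio driven by a common factor, the event $\{S\le q\}$ is almost determined by the factor. Functions of the factor can in turn be approximated by averages over the coordinates, and these averages are additive. The variance in (1.1) then tends to zero.

**Proposition 4.1.** *Let $(Z,V)$ be a pair of random variables, with $V$ real, such that $\mathbb E[h(Z)\mid V]=0$ implies $h(Z)=0$ for square-integrable $h(Z)$. Consider a sequence of problems with $P\in\mathcal F_\eta$, $H$ continuous, $\log d=o(n)$ and $\eta=o(n^{-1/2})$. Assume that:*

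*(1) $\mathbb E|f-\varphi(Z)|\to0$ for a fixed function $\varphi$ with values in $[0,1]$;*

*(2) a number $d'\to\infty$ of the coordinates are strictly increasing functions of variables $V_j$ that are independent given $Z$, each $(Z,V_j)$ having the law of $(Z,V)$.*

*Then $L_P(\hat I_n)=o(n^{-1/2})$.*

*Proof.* If $h(Z)$ is orthogonal to all the functions $\mathbb P(V\le y\mid Z)$, then $\mathbb E[h(Z)\mid V]=0$. So their span is dense. Given $\delta>0$, choose a step function $g_0$ with $\operatorname{sd}(\varphi(Z)-\mathbb E[g_0(V)\mid Z])\le\delta$.

Up to a constant, the average of the $d'$ variables $g_0(V_j)$ is some $g\in\mathcal G$ with $\|g\|$ bounded in $n$. Its variance given $Z$ is $O(1/d')$. Hence $\limsup\sqrt n\,w_n(\eta_n)\le\delta$, and Theorem 2.3 applies. □

The procedure is not told the factor, the conditional laws, or which coordinates are informative.

4.2. **The Pareto-Clayton model and two relatives.** From now on the marginals are exact ($\eta=0$), $\Psi$ is the sum and $p$ is fixed. Let $X_j=RY_j$, where the $Y_j$ are i.i.d. and independent of $R$. We consider three cases.

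- **(A)** $1/R$ is Gamma distributed and $Y_j$ is standard exponential. This is the Pareto-Clayton model of [7].
- **(B)** $R$ and $Y_j$ are lognormal and nondegenerate. This is the Gaussian-lognormal model with equal positive correlations and identical marginals.
- **(C)** $R$ is lognormal and nondegenerate, and $Y_j$ is uniform on $(0,1)$.

Validity is still required for all copulas. Theorem 3.2 does not cover $\eta=0$, so the lower bounds need alternatives with exactly the given marginals.

**Theorem 4.2.** *There are $c,C,n_0>0$, depending only on the model, $p$ and $\beta$, such that the following holds when $N=\min(n,d)\ge n_0$ and $\log d\le\sqrt n$.*

*(1) Both $L_P(\hat I_n)$ and $\inf_{I\ \mathrm{valid}}L_P(I)$ lie between the bounds below.*

| Model | Lower bound | Upper bound |
|---|---|---|
| (A) | $c\,n^{-1/2}(\log N)^{-1/2}$ | $C\,n^{-1/2}(\log N)^{-1/2}$ |
| (B) | $c\,n^{-1/2}(\log N)^{-1/4}$ | $C\,n^{-1/2}(\log N)^{-1/4}$ |
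| (C), $d\ge n$ | $c\,n^{-2/3}$ | $C\,n^{-2/3}(\log d)^{1/6}$ |

*(2) In all three models, a valid interval that uses the sample only through its coordinatewise ranks satisfies $L_P(I)\ge c\,n^{-1/2}$.*

Part (2) covers every valid interval built from the $F_j$ and from empirical checkerboard or checkmin copulas, for any choice of grids.

*Proof.* Put $Z=\log R$, $\xi_j=\log Y_j$ and $W_j=Z+\xi_j$. Their densities $p_Z,p_\xi,p_W$ are bounded and log-concave, and $p_Z$ is positive and Lipschitz. Let $G$ be the distribution function of $W_j$. We have
$$f=\mathbf 1\{Z+\zeta\le z_d\},\qquad\zeta=\log\frac{\sum_jY_j}{d\,\mathbb EY_1},\qquad z_d=\log\frac q{d\,\mathbb EY_1}.$$
The variable $\zeta$ is independent of $Z$, so $\log S$ has a density bounded by $\sup p_Z$. Since $\min(1,|\log y|)\le2|y-1|$,
$$\mathbb E\min(1,|\zeta|)\le Cd^{-1/2}.\tag{4.1}$$
In particular, $z_d$ converges to the $p$-quantile of $Z$.

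*Step 1: upper bounds.* Write $\hat K(t)=\int e^{ity}K(y)\,dy$. Let $K$ be a real Schwartz function with $\hat K(0)=1$ and $\hat K$ supported in $[-1,1]$. For $\omega\ge1$, define $\mu$ and $\psi$ by
$$\hat\mu(t)=\frac{\hat K(t/\omega)}{\mathbb Ee^{-it\xi_1}},\qquad\psi(w)=\int_w^\infty\mu(y-z_d)\,dy .$$
Then $\mathbb E\mu(y+\xi_1)=\omega K(\omega y)$, so
$$\mathbb E[\psi(W_j)\mid Z]=\int_{\omega(Z-z_d)}^\infty K(y)\,dy .$$
The mean square distance between this variable and $\mathbf 1\{Z\le z_d\}$ is at most $C/\omega$. Up to a constant, $g=d^{-1}\sum_j\psi(W_j)$ belongs to $\mathcal G$, with $\|g\|=\|\mu\|_1$. By (4.1) and conditional independence,
$$\operatorname{Var}(f-g)\le C\big(d^{-1/2}+\omega^{-1}+d^{-1}\mathbb E\psi(W_1)^2\big).\tag{4.2}$$

We have $|\psi|\le\|\mu\|_1\le C(\|\hat\mu\|_2+\|\hat\mu'\|_2)$. In (A), $\mathbb Ee^{-it\xi_1}=\Gamma(1-it)$, so $\|\mu\|_1\le Ce^{C\omega}$. In (B), $\|\mu\|_1\le Ce^{C\omega^2}$. Take $\omega=c\log N$ in (A) and $\omega=c\sqrt{\log N}$ in (B), with $c$ so small that $\|\mu\|_1\le CN^{1/8}$. Then (4.2) is at most $C/\omega$, and $\eta_n\|g\|\le Cn^{-5/8}$.

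In (C), $\mu(y)=\omega K(\omega y)+\omega^2K'(\omega y)$, so $\|\mu\|_1\le C\omega$ and $\mathbb E\psi(W_1)^2\le C\omega$. Take $\omega=(n/\log d)^{1/3}$.

In all three cases $w_n(\eta_n)\le C(n\omega)^{-1/2}$. Theorem 2.3 gives the upper bounds.

*Step 2: a perturbation that barely affects the marginals.* Let $\epsilon(\omega)$ be $Ce^{-c\omega}$ in (A), $Ce^{-c\omega^2}$ in (B) and $C\omega^{-2}$ in (C). For $a>0$ and $\omega_0\le\omega\le c\sqrt d$, with $\omega_0$ a large constant, we construct $h=h(Z)$ such that
$$|h|\le Ca,\qquad\mathbb Eh^2\le Ca^2/\omega,\qquad|\mathbb Ehf|\ge ca/\omega,\tag{4.3}$$
and, with $\delta=a\epsilon(\omega)$,
$$\mathbb E[h\mid W_j]\ge0,\qquad\mathbb Eh\le\delta,\qquad|\operatorname{Cov}(h,\mathbf 1\{W_j\le y\})|\le\delta\min(G(y),1-G(y)).\tag{4.4}$$

In (A) and (B), the law of $Z$ given $W_j$ is a translate of a fixed law. This law is that of minus the logarithm of a Gamma variable in (A), and is Gaussian in (B). Its characteristic function is bounded by $Ce^{-c|t|}$ and $e^{-ct^2}$ respectively.

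Let $\chi$ be a real Schwartz function with $\chi(0)=1$ and $\hat\chi$ supported in $\{1\le|t|\le2\}$. By Fourier inversion,
$$\big|\mathbb E[\chi'(\omega(Z-z_d))\mid W_j]\big|\le\epsilon(\omega)/2 .$$
Put $h=a\chi'(\omega(Z-z_d))+\delta/2$. Then $0\le\mathbb E[h\mid W_j]\le\delta$, which implies (4.4). The first two bounds in (4.3) are immediate. The third follows from (4.1):
$$\mathbb Ehf=\frac a\omega\,\mathbb E\int_{-\infty}^{-\omega\zeta}\chi'(y)\,p_Z\Big(z_d+\frac y\omega\Big)dy+O(\delta)=\frac a\omega\Big(p_Z(z_d)+O\Big(\frac1\omega+\frac\omega{\sqrt d}\Big)\Big).$$

In (C), take instead a smooth $\chi\ge0$ supported in $[-1,1]$, with $\chi(0)=1$. Put $\chi_\omega(z)=\chi(\omega(z-z_d))$ and define $h$ by
$$hp_Z=\frac a\omega(\chi_\omega-\chi_\omega').$$
Since $-\xi_j$ is standard exponential,
$$\mathbb E[h\mid W_j=y]\,p_W(y)=\int_0^\infty(hp_Z)(y+t)e^{-t}\,dt=\frac a\omega\chi_\omega(y).$$
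This function is nonnegative, has integral at most $Ca\omega^{-2}$, and is supported in a fixed compact set. This gives (4.4). Moreover $\mathbb Ehf=\frac a\omega\big(-1+O(1/\omega+\omega/\sqrt d)\big)$, and (4.3) follows.

From now on $a=c_1\sqrt{\omega/n}$, with $c_1$ a small constant.

*Step 3: lower bounds for $d\ge n$.* Take $\omega=C_1\log n$ in (A), $\omega=C_1\sqrt{\log n}$ in (B) and $\omega=n^{1/3}$ in (C). For $C_1$ large and $c_1$ small, $\delta\le1/(16n)$.

Let $\bar h=\mathbb E[h\mid\mathbf X]$. By (4.4), the marginals of the signed measure $\bar hP$ are nonnegative measures of mass $\mathbb Eh$. Let $\nu$ be any nonnegative measure with these marginals, for example their normalised product. Then $(1-\bar h)P+\nu\in\mathcal F_0$. Lemma 3.1 gives $L_P(I)\ge c(n\omega)^{-1/2}$ for every valid $I$, as required.

*Step 4: rank methods.* Multiply the law of $Z$ by $(1-h)/(1-\mathbb Eh)$, and call $P'$ the resulting law of $\mathbf X$. Apply Lemma 3.1 to $(\bar h-\mathbb Eh)/(1-\mathbb Eh)$. For small $a$, it gives
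$$d_{TV}(P^n,P'^n)\le\tfrac15,\qquad|H(q(P'))-p|\ge ca/\omega-\delta .$$

Let $\tilde G$ be the distribution function of $W_j$ under $P'$, and let $T=G^{-1}\circ\tilde G$. This map is strictly increasing. By (4.4), $|\operatorname{logit}\tilde G-\operatorname{logit}G|\le C\delta$. Log-concavity gives $p_W\ge c\min(G,1-G)$, so $(\operatorname{logit}G)'\ge c$. Therefore
$$\sup_y|T(y)-y|\le C\delta.\tag{4.5}$$

Let $Q$ be the law of $(e^{T(W_j)})_{j\le d}$ under $P'$. Then $Q\in\mathcal F_0$ and $|\log q(Q)-\log q(P')|\le C\delta$. Recall that $\log S$ has a bounded density and that $\omega\epsilon(\omega)\to0$. For $\omega$ above a large constant, we get
$$|H(q(Q))-p|\ge ca/\omega-C\delta\ge c'(n\omega)^{-1/2}.\tag{4.6}$$

The ranks have the same law under $Q^n$ and $P'^n$. So under $P^n$, a valid interval based on ranks contains both $q$ and $q(Q)$ with probability at least $3/10$. Taking $\omega$ constant proves (2).

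*Step 5: lower bounds for $d<n$ in (A) and (B).* Keep $P'$ and $Q$ from Step 4, now with $\omega=C_1\log d$ in (A) and $\omega=C_1\sqrt{\log d}$ in (B). Given $Z$, the coordinates are independent under both laws. By tensorisation and a change of variables, the squared Hellinger distance between $P'^n$ and $Q^n$ is at most $nd\,\mathbb E_{P'}(1-e^{\ell/2})^2$, where
$$\ell=\log\frac{p_\xi(T(W_1)-Z)\,T'(W_1)}{p_\xi(W_1-Z)},\qquad T'(y)=\frac{1-\mathbb E[h\mid W_1=y]}{1-\mathbb Eh}\cdot\frac{p_W(y)}{p_W(T(y))}.$$

In (A), $(\log p_\xi)'(y)=1-e^y$ and $(\log p_W)'$ is bounded. In (B), both derivatives are affine. Together with (4.5) and $0\le\mathbb E[h\mid W_1]\le\delta$, this gives $|\ell|\le C\delta B$, where $B=1+e^{\xi_1}$ in (A) and $B=1+|\xi_1|+|W_1|$ in (B).

The variable $B$ has a finite exponential moment, and the density of $Z$ has been multiplied by at most $3/2$. Hence $\mathbb E_{P'}(1-e^{\ell/2})^2\le C\delta^2$ for small $\delta$. For $C_1$ large,
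$$nd\,\delta^2=c_1^2\,d\,\omega\,\epsilon(\omega)^2\longrightarrow0\qquad(d\to\infty).$$
Thus $d_{TV}(P^n,Q^n)\le3/10$ when $d\ge n_0$. Under $P^n$, every valid interval contains $q$ and $q(Q)$ with probability at least $1/5$, and (4.6) concludes. □

## 5. Conclusion

When the marginals are known within $\eta\ge\sqrt{\log(nd)}/n$, and under the conditions of Theorem 3.2, formula (1.1) gives the order of the shortest valid interval at each joint law. A single procedure attains it without a copula model. For exact marginals no such universal procedure exists, but the same construction has optimal order in the Pareto-Clayton and equicorrelated Gaussian-lognormal models. In the Pareto-Clayton model, knowing the marginals is worth a factor of order $\log\min(n,d)$ in the sample size, and this factor is lost when the data are reduced to ranks.

Several points remain open.

- The constants are not optimised, and the procedure splits the sample. Its behaviour at small sample sizes has not been tested numerically.
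- A factor $\sqrt{\log(nd)}$ separates the thresholds in Theorems 3.2 and 3.3. A factor $(\log d)^{1/6}$ remains in model (C).
- We treat one level $p$ at a time. Optimal bands for all levels would require a further argument.
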